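\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\calA{{\mathcal{A}}}
\def\calL{{\mathcal{L}}}
\def\calF{{\mathcal{F}}}
\def\R{{\mathbb{R}}}

\begin{document}

\title{Hard Thresholding with Adaptive Continuation: the Optimal Rate of Sparse Recovery under Mutual Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding with homotopy continuation recovers an $s$-sparse signal up to the noise level $\epsilon$ in $O(\ln\frac1\epsilon)$ iterations, provided that the mutual coherence $\mu$ satisfies $\mu s<1/2$. We determine how short the continuation path can be. On the whole range $(2s-1)\mu<1$, we give a path computed from the residuals along which no false index is selected and the $\ell^\infty$ error decays like $(C\mu s/\sqrt k)^k$ in the iteration number $k$, down to the noise level. The constant $C$ is absolute, and nothing is assumed about the smallest nonzero entry of the signal. Thus $(2+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ iterations suffice, each with two matrix-vector products. We also prove a lower bound $(c\mu s/\sqrt k)^k$, $k\le s/16$, for all randomized algorithms based on such products. Hence the rate is optimal, and so is the leading constant $2$.
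\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the recovery of a signal $x^\dag\in\R^p$ with at most $s$ nonzero entries from the data
\begin{equation}\label{eqn:model}
y=\Psi x^\dag+\eta,\qquad \|\eta\|\le\epsilon .
\end{equation}
The columns $\psi_i$ of $\Psi\in\R^{n\times p}$ have unit length and satisfy $|\langle\psi_i,\psi_j\rangle|\le\mu$ for $i\ne j$. The bounds $s\le p$, $\mu>0$ and $\epsilon$ are taken as known. In large problems $\Psi$ is available only through products with $\Psi$ and $\Psi^t$, and the number of these products measures the cost of a method.

Jiao, Jin and Lu \cite{JJL} studied the iteration
\begin{equation}\label{eqn:ithc}
x^{k+1}=T_{\lambda_k}\big(x^k+\Psi^t(y-\Psi x^k)\big),\qquad x^0=0,
\end{equation}
where $T_\lambda$ denotes soft or hard thresholding with cut-off $\lambda$. For $\mu s<1/2$, they let the cut-off decrease geometrically, with a ratio larger than $2\mu s$. They proved that the iterates stay inside the true support and reach an $\ell^\infty$ error $O(\epsilon)$ after $O(\ln\frac1\epsilon)$ steps. The constant in this count is of order $(1-2\mu s)^{-1}$ as $\mu s\to1/2$. This raises a question: \emph{under the same hypothesis, is a geometric path the shortest possible, and must the cost blow up at the coherence threshold?}

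All the global rates under coherence that we know of are geometric. Thresholds given by order statistics were analyzed in \cite{Maleki,WZPCX}. The ratio $(2s-1)\mu$ was obtained for learned soft thresholding in \cite{CLWY18,ALISTA}, and \cite{ALISTA} shows that linear convergence is optimal for that architecture when the parameters do not depend on the instance. Recent work on continuation also uses geometric paths \cite{HWY}. The closest result is \cite[Theorem 2]{Hyper}, where the contraction factors tend to zero because the method eventually becomes the conjugate gradient (CG) method on the true support. It uses thresholds that involve the unknown error, and a first, linearly convergent phase whose length depends on the smallest nonzero entry of $x^\dag$. So it gives no superlinear bound that is uniform in the signal. Orthogonal matching pursuit is exact for noiseless data, but takes $s$ steps \cite{Tropp}.

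In this work we answer both parts of the question in the negative, and find the optimal rate. The method is Algorithm \ref{alg:main}, where $r_B$ denotes the vector $r$ with the entries outside $B$ set to zero. The point $z^k$ is the hard thresholding step \eqref{eqn:ithc}, except that active indices are never removed. Line 8 is the update of conjugate gradient pursuit, due to Blumensath and Davies \cite{BD08,BD09}, who combined it with a threshold proportional to $\|r^k\|_{\ell^\infty}$. The new element of the algorithm is the threshold in line 4. The quantity $R_k$ there is the sum of $|r_i^k|$ over the active indices and the $s-|\calA^k|$ largest inactive entries.

\begin{algorithm}[hbt!]
\caption{Hard Thresholding with Adaptive Continuation}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\Psi$, $y$, $s$, $\mu$, $\lambda^*$. Set $x^0=0$, $\calA^0=\emptyset$, $\nu=2\mu/(1+\mu)$.
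\FOR{$k=0,1,\ldots$}
\STATE $r^k=\Psi^t(y-\Psi x^k)$.
\STATE $R_k=\max\{\|r^k_B\|_{\ell^1}: B\supset\calA^k,\ |B|=s\}$ and $\lambda_k=\max\{\nu R_k,\lambda^*\}$.
\STATE $\calA^{k+1}=\calA^k\cup\{i:|r^k_i|>\lambda_k\}$.
\STATE $d^k=r^k_{\calA^{k+1}}$ and $z^k=x^k+d^k$.
\STATE If $\lambda_k=\lambda^*$, stop with $K=k$ and $x^*=z^k$.
\STATE Let $x^{k+1}$ minimize $\|y-\Psi x\|$ over $\mathrm{span}\{d^0,\ldots,d^k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem \ref{thm:upper} shows that the threshold and the error decay like $(C\mu s/\sqrt k)^k$. On a \emph{known} support, such a rate follows from the classical theory of CG for Hilbert--Schmidt perturbations of the identity \cite{Winther}. The difficulty here is that indices may enter at every iteration, and that the margin between true and false indices vanishes at the coherence threshold. Theorem \ref{thm:minimax} shows that no algorithm based on matrix-vector products is faster, apart from the value of $C$.

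\section{Convergence analysis}

Let $S=\mathrm{supp}(x^\dag)$, $G=\Psi^t\Psi$ and $M=G-I$. We write $G_B$ and $M_B$ for principal submatrices, acting on vectors supported in $B$.

\begin{assumption}\label{ass:mc}
The gap $g:=1-(2s-1)\mu$ is positive.
\end{assumption}

This condition cannot be relaxed: $2s$ unit vectors with mutual inner products $-1/(2s-1)$ sum to zero, and then $s$-sparse representations are not unique. Put
\[
a=\mu s,\qquad b=\mu(s-1),\qquad \theta=\frac{a}{1-b}.
\]
Assumption \ref{ass:mc} gives $a<1$, $b<1/2$, $\theta<1$, and
\begin{equation}\label{eqn:ident}
1-\theta=\frac{g}{1-b},\qquad \frac{1+\theta}{2}\,\nu=\frac{\mu}{1-b},\qquad \nu s=\frac{2\theta}{1+\theta}<1 .
\end{equation}
The matrix $M$ has zero diagonal and entries bounded by $\mu$. Hence $\|Mv\|_{\ell^\infty}\le\mu\|v\|_{\ell^1}$ for every $v$. For $|B|\le s$, the operator norm of $M_B$ on $\ell^1$, $\ell^2$ and $\ell^\infty$ is at most $b$, and
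\begin{equation}\label{eqn:gram}
\tfrac12I\preceq G_B\preceq\tfrac32I,\qquad \|M_B\|_F\le\mu|B| .
\end{equation}

Throughout this section, Assumption \ref{ass:mc} holds and the final threshold is
\begin{equation}\label{eqn:lambda}
\lambda^*=2\epsilon/g .
\end{equation}
Let $x^o$ minimize $\|y-\Psi x\|$ among the vectors supported in $S$, and define
\[
e^k=x^o-x^k,\qquad E_k=\|\Psi e^k\|,\qquad \rho_k=\|r^k_S\| .
\]
The first lemma shows that the threshold excludes all false indices and is not too large.

\begin{lemma}\label{lem:support}
Algorithm \ref{alg:main} is well defined and stops with $K\le s$. The directions $d^0,\ldots,d^{K-1}$ are nonzero and mutually orthogonal. For $0\le k\le K$,
\begin{equation}\label{eqn:inv}
\calA^{k+1}\subset S,\qquad r^k_S=G_Se^k,\qquad \mu\|e^k\|_{\ell^1}\le\tfrac{1+\theta}{2}\lambda_k ,
\end{equation}
and for $k<K$,
\begin{equation}\label{eqn:lamrho}
\lambda_k\le5\mu\sqrt s\,\rho_k .
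\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\calA^k\subset S$. Since $x^k$ is supported in $\calA^k$, the vector $e^k$ is supported in $S$. We have
\[
r^k=Ge^k+\Psi^t(y-\Psi x^o).
\]
The last term vanishes on $S$, and its entries are bounded by $\|y-\Psi x^o\|\le\epsilon$. Thus $r^k_S=G_Se^k$, and $(1-b)\|e^k\|_{\ell^1}\le\|r^k_S\|_{\ell^1}\le R_k$. With \eqref{eqn:ident}, this gives the inequality in \eqref{eqn:inv}. Also $\epsilon=g\lambda^*/2\le\frac{1-\theta}{2}\lambda_k$. Therefore
\[
|r_i^k|\le\mu\|e^k\|_{\ell^1}+\epsilon\le\lambda_k\qquad(i\notin S).
\]
So $\calA^{k+1}\subset S$, and the minimizer in line 8 is unique by \eqref{eqn:gram}. Now \eqref{eqn:inv} follows by induction.

Suppose that the algorithm does not stop at step $k$, so that $\lambda_k=\nu R_k>0$. If $d^k=0$, then $R_k\le s\lambda_k<R_k$, which is impossible. For $j<k$, the normal equations give $\langle d^k,d^j\rangle=\langle r^k,d^j\rangle=0$. All the directions are supported in $S$, so $K\le s$. Finally, the bound on $|r^k_i|$ above and \eqref{eqn:ident} yield
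\[
\lambda_k\le\nu\big(\|r^k_S\|_{\ell^1}+s\mu\|e^k\|_{\ell^1}+s\epsilon\big)
\le\nu(1+\theta)\|r^k_S\|_{\ell^1}+\frac{\theta(1-\theta)}{1+\theta}\lambda_k
\le4\mu\sqrt s\,\rho_k+\tfrac15\lambda_k ,
\]
which is \eqref{eqn:lamrho}.
\end{proof}

The next lemma is the key estimate: the contraction factors are square summable. A slow step must either use up part of the Frobenius norm of $M_S$ or be followed by the arrival of new indices, and both are in limited supply.

\begin{lemma}\label{lem:sum}
There holds $\sum_{k=1}^K(E_k/E_{k-1})^2\le(80\mu s)^2$.
\end{lemma}

\begin{proof}
By \eqref{eqn:gram} and \eqref{eqn:inv},
\begin{equation}\label{eqn:equiv}
\tfrac12E_k^2\le\rho_k^2\le\tfrac32E_k^2,\qquad\|d^k\|\le\rho_k .
\end{equation}
In particular $E_k>0$ for $k<K$. For $1\le k<K$, set
\[
m_k=|\calA^k|\ge1,\quad \ell_k=|\calA^{k+1}\setminus\calA^k|,\quad
\beta_k=\frac{\|M_{\calA^k}d^{k-1}\|}{\|d^{k-1}\|},\quad
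w_k=3\beta_k^2+49\mu^2s\ell_k .
\]
The directions are orthogonal, so $\sum_k\beta_k^2\le\|M_S\|_F^2\le a^2$. Moreover $\sum_k\ell_k\le s$ and $\beta_k\le\mu m_k$. Hence
\begin{equation}\label{eqn:budget}
\sum_{k=1}^{K-1}w_k\le52a^2,\qquad w_k\le49\mu^2s\,|\calA^{k+1}| .
\end{equation}

\emph{Step 1: one update.} Let $k<K$ and $h^k=x^{k+1}-x^k$. This vector is supported in $\calA^{k+1}$ and is orthogonal to $r^{k+1}=r^k-Gh^k$. Thus $E_k^2-E_{k+1}^2=\|\Psi h^k\|^2=\langle d^k,h^k\rangle$, and \eqref{eqn:gram} gives
\begin{equation}\label{eqn:drop}
\|h^k\|\le2\|d^k\|,\qquad0\le E_k^2-E_{k+1}^2\le2\|d^k\|^2 .
\end{equation}
Next, let $B\subset S$. For $x$ supported in $B$ and $r=\Psi^t(y-\Psi x)$, the quantity $\|y-\Psi x\|^2-\langle r_B,G_B^{-1}r_B\rangle$ does not depend on $x$. For $1\le k\le K$ we have $\|y-\Psi x^k\|\le\|y-\Psi z^{k-1}\|$. The vector $r$ belonging to $z^{k-1}$ is $r^{k-1}-d^{k-1}-Md^{k-1}$. Taking $B=\calA^k$ and using \eqref{eqn:gram}, we get
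\begin{equation}\label{eqn:active}
\|r^k_{\calA^k}\|\le\sqrt3\,\beta_k\|d^{k-1}\|\qquad(1\le k<K).
\end{equation}
For $B=S$, the restriction of the same vector has norm at most $\sqrt s\lambda_{k-1}+b\|d^{k-1}\|\le6a\rho_{k-1}$, by \eqref{eqn:lamrho}. Since $E_k^2=\langle r^k_S,G_S^{-1}r^k_S\rangle$, we get
\begin{equation}\label{eqn:crude}
E_k^2\le108a^2E_{k-1}^2\qquad(1\le k\le K).
\end{equation}

\emph{Step 2: the size of the direction.} Let $1\le k<K$ and $D_k=2\mu\sqrt{m_k}\|d^{k-1}\|$. For $i\notin\calA^k$, \eqref{eqn:drop} implies
\begin{equation}\label{eqn:inactive}
|r_i^k-r_i^{k-1}|\le\mu\|h^{k-1}\|_{\ell^1}\le D_k,\qquad|r^k_i|\le\lambda_{k-1}+D_k .
\end{equation}
By \eqref{eqn:lamrho}, $\lambda_{k-1}+D_k\le7\mu\sqrt s\rho_{k-1}$. We bound the $\ell_k$ new entries of $d^k$ in this way and the old ones by \eqref{eqn:active}, and obtain
\begin{equation}\label{eqn:dir}
\|d^k\|^2\le w_k\rho_{k-1}^2\le\tfrac32w_kE_{k-1}^2 .
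\end{equation}

\emph{Step 3: the size of the threshold.} This step removes the dependence on $g$. Let $2\le k<K$. A set $B'$ attaining $R_{k-1}$ contains $\calA^k$, because $m_k\le s$ and the indices added at step $k-1$ carry the largest inactive entries. So $B'$ is admissible for $R_k$, and \eqref{eqn:inactive} gives
\[
R_{k-1}\le\|d^{k-1}\|_{\ell^1}+R_k+sD_k .
\]
Multiplying by $\nu\le\min\{2\mu,1/s\}$, we find $\lambda_{k-1}\le\lambda_k+2D_k$. Hence the entries of $r^k$ outside $\calA^k$ are bounded by $\lambda_k$, except for $\ell_k$ of them, which are bounded by $\lambda_k+3D_k$. It follows that
\[
R_k\le\|r^k_{\calA^k}\|_{\ell^1}+(s-m_k)\lambda_k+3\ell_kD_k .
\]
Now $\lambda_k\le R_k/s$ and $\ell_k\le s$, so \eqref{eqn:active} yields
\[
\frac{m_k}{s}R_k\le\sqrt{m_k}\,(\sqrt3\beta_k+6\mu\ell_k)\|d^{k-1}\|\le\sqrt{2m_kw_k}\,\|d^{k-1}\| .
\]
By \eqref{eqn:budget} and \eqref{eqn:dir} at index $k-1$, we have $\|d^{k-1}\|\le7\mu\sqrt{sm_k}\,\rho_{k-2}$. The factor $m_k$ cancels, and
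\[
s\lambda_k^2\le R_k^2/s\le98a^2w_k\rho_{k-2}^2\le53\,w_kE_{k-2}^2 .
\]
Here we used $s\ge K\ge3$, which forces $a<3/5$. Since $\rho_k^2\le\|d^k\|^2+s\lambda_k^2$ and $E_{k-1}\le E_{k-2}$, we conclude from \eqref{eqn:equiv} and \eqref{eqn:dir} that
\begin{equation}\label{eqn:two}
E_k^2\le109\,w_kE_{k-2}^2\qquad(2\le k<K).
\end{equation}

\emph{Step 4: summation.} For $1\le k\le K-2$, the bounds \eqref{eqn:drop}, \eqref{eqn:dir} and \eqref{eqn:two} give
\[
E_k^2\le2\|d^k\|^2+E_{k+1}^2\le(3w_k+109w_{k+1})E_{k-1}^2 .
\]
For the last two indices we use \eqref{eqn:crude}. By \eqref{eqn:budget}, the whole sum is at most $(112\cdot52+216)a^2\le(80a)^2$.
\end{proof}

We can now prove the global rate. Expressions of the form $(\,\cdot/\sqrt k)^k$ are read as $1$ for $k=0$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:mc} and the choice \eqref{eqn:lambda}, Algorithm \ref{alg:main} stops with $K\le s$ and has the following properties.
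\begin{itemize}
\item[(i)] For all $k\le K$, $\mathrm{supp}(z^k)\subset S$ and $\|z^k-x^\dag\|_{\ell^\infty}\le2\lambda_k$. In particular,
\[
\|x^*-x^\dag\|_{\ell^\infty}\le\frac{4\epsilon}{1-(2s-1)\mu}.
\]
\item[(ii)] For all $k<K$,
\[
\lambda_k\le9\mu s\Big(\frac{80\mu s}{\sqrt k}\Big)^k\|\Psi^ty\|_{\ell^\infty}.
\]
\item[(iii)] If $\epsilon>0$ and $L=\ln(\|\Psi^ty\|_{\ell^\infty}/\epsilon)$, then $K\le(2+o(1))L/\ln L$ as $L\to\infty$. The $o(1)$ term depends only on $L$.
\end{itemize}
\end{theorem}

\begin{proof}
The support inclusion is in Lemma \ref{lem:support}. On $S$ we have $r^k_i=e^k_i+(Me^k)_i$. Therefore
\[
z^k_i-x^o_i=\begin{cases}(Me^k)_i,&i\in\calA^{k+1},\\ (Me^k)_i-r^k_i,&i\in S\setminus\calA^{k+1},\end{cases}
\]
and \eqref{eqn:inv} gives $\|z^k-x^o\|_{\ell^\infty}\le\frac{3+\theta}{2}\lambda_k$. Moreover $x^o-x^\dag=G_S^{-1}(\Psi^t\eta)_S$, so
\[
\|x^o-x^\dag\|_{\ell^\infty}\le\frac{\epsilon}{1-b}=\frac{1-\theta}{2}\lambda^*\le\frac{1-\theta}{2}\lambda_k .
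\]
Adding the two bounds proves (i).

Lemma \ref{lem:sum} and the arithmetic-geometric mean inequality give $E_k\le(80a/\sqrt k)^kE_0$. By \eqref{eqn:lamrho} and \eqref{eqn:equiv}, we have $\lambda_k\le5\mu\sqrt{3s/2}\,E_k$ for $k<K$, and $E_0\le\sqrt{2s}\|\Psi^ty\|_{\ell^\infty}$. This proves (ii).

For (iii), we may assume $K\ge2$. Apply (ii) with $k=K-1$. As $\lambda_k>\lambda^*\ge2\epsilon$ and $a<1$, we obtain $\frac k2\ln(k/6400)\le L+\ln5$, and the claim follows.
\end{proof}

\begin{remark}
If a QR factorization of $[\Psi d^0,\ldots,\Psi d^k]$ is updated, an iteration needs one product with $\Psi$, one with $\Psi^t$, and $O(p+(k+1)(n+s))$ further operations. The total cost is thus $O(npL/\ln L)$ with an absolute constant. The cost in \cite{JJL} is $O(npL/(1-2\mu s))$. Our error bound is at most twice the one given there, which always exceeds $2\epsilon/(1-2\mu s)$. By (i), $\mathrm{supp}(x^*)=S$ whenever $\min_{i\in S}|x_i^\dag|>4\epsilon/g$.
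\end{remark}

\begin{remark}
The constant $80$ covers the whole range of Assumption \ref{ass:mc} and is not optimized. With this value, $80\mu s/\sqrt k$ falls below the ratio $2\mu s$ only for $k>1600$. Theorem \ref{thm:upper} is therefore a statement about the order of the complexity, in exact arithmetic. We make no claim about practical running times.
\end{remark}

\section{Lower Bounds and Discussions}

We first show that the iteration \eqref{eqn:ithc} itself cannot be tuned to satisfy Theorem \ref{thm:upper}. Then we compare Algorithm \ref{alg:main} with arbitrary matrix-vector algorithms. Assumption \ref{ass:mc} remains in force.

\subsection{Comparison with plain continuation}

Let $\Psi$ have $s+1$ columns with the positive definite Gram matrix $(1+\mu)I-\mu\mathbf 1\mathbf 1^t$. Let $x^\dag=t(1,\ldots,1,0)$ with $t>0$, and $\eta=0$. Then $\Psi^ty=t(1-b,\ldots,1-b,-a)$.

Suppose that a nonincreasing path is fixed in advance and that $\lambda_{k+1}<\theta\lambda_k$ for some $k$. For $t=\lambda_k/(1-b)$, the iterates of \eqref{eqn:ithc} vanish up to $x^{k+1}$. The next iterate contains the false index, since $at=\theta\lambda_k$. So a prescribed path that never selects a false index has $\lambda_{k+1}\ge\theta\lambda_k$ for all $k$. As $\ln(1/\theta)\le g/a$, it needs at least $(\mu s/g)\ln(\lambda_0/\lambda)$ steps to reach the level $\lambda$.

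Now allow the path to depend on the data. As long as the false index is not selected, $x^k=t_k(1,\ldots,1,0)$ with $0\le t_{k+1}\le t-b(t-t_k)$. The error is then at least $b^kt$. Thus adapting the threshold in \eqref{eqn:ithc} does not by itself give superlinear convergence.

\subsection{Comparison with all matrix-vector algorithms}

A \emph{$k$-step algorithm} receives $n,p,s,\mu$ and $y$, computes at most $k$ products with $\Psi$ and at most $k$ with $\Psi^t$, and returns a vector $\hat x$. The products may be taken in any order, with vectors chosen adaptively and at random by arbitrary measurable rules. Define
\[
\mathcal E_k(s,\mu)=\inf\ \sup\ \mathbb E\|\hat x-x^\dag\|_{\ell^\infty}.
\]
The infimum is over $k$-step algorithms. The supremum is over all instances of \eqref{eqn:model}, of any dimensions, with $\eta=0$ and $\|x^\dag\|_{\ell^\infty}\le1$.

We use the hidden random matrix method, which tracks the part of a rotation invariant matrix that the queries have not seen; see \cite{BHSW}, and \cite{DEM} for Haar matrices. The lower bounds in \cite{BHSW,DEM,Shamir} concern classes defined by a condition number. Here the hard matrices must have unit columns and obey an entrywise bound. We obtain the first property from two orthonormal systems, and the second by conditioning on an event of probability $e^{-O(k^2)}$. This is why the next lemma needs such a small failure probability.

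\begin{lemma}\label{lem:haar}
There are absolute constants $C_0\ge32^2$ and $c_0>0$ with the following property. Let $k\ge1$, $m=8k$ and $N\ge C_0k^2$. Let $Q_1,Q_2\in\R^{N\times m}$ be uniformly distributed matrices with orthonormal columns, and let $x_1,x_2\in\R^m$ be uniform unit vectors, all independent. Suppose that a deterministic algorithm receives $y=Q_1x_1+Q_2x_2$, makes at most $k$ forward queries $(v_1,v_2)\mapsto(Q_1v_1,Q_2v_2)$ and at most $k$ adjoint queries $u\mapsto(Q_1^tu,Q_2^tu)$, and returns $\hat x_1$. Then
\[
\|\hat x_1-x_1\|\ge\big(c_0\sqrt{k/N}\big)^k
\]
with probability at least $1-2e^{-130k^2}$.
\end{lemma}

\begin{proof}
Put $y_i=Q_ix_i$ and $\Pi_i=Q_iQ_i^t$. We let an adjoint query also return $\Pi_1u$ and $\Pi_2u$. We pad with zero queries and append the forward query $(\hat x_1,0)$, so that there are exactly $k$ adjoint and $k+1$ forward queries.

At any stage, let $V_i\subset\R^N$ be the span of the vectors $Q_iv_i$, $u$ and $\Pi_iu$ from the past queries. Let $X_i\subset\R^m$ be the span of the past vectors $v_i$ and $Q_i^tu$. Define
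\[
W_i=V_i+\R y_i,\quad\calL=V_1+V_2+\R y,\quad\calL^+=\calL+\R y_1,\quad\Delta=\mathrm{dist}(y_1,\calL).
\]
Then $W_1,W_2\subset\calL^+$ and $\dim\calL^+\le9k$. At the end $Q_1\hat x_1\in\calL$, so $\|\hat x_1-x_1\|\ge\Delta$. We shall bound the decrease of $\Delta$ at each query.

Both $V_i$ and $W_i$ are invariant under $\Pi_i$, and $Q_iX_i=\Pi_iV_i$. Before each query, the space $F_i=\mathrm{range}(Q_i)\cap W_i^\perp$ has dimension
\[
\dim F_i=m-\dim\Pi_iW_i\ge m-(2k+1)\ge5k .
\]
Let $\calF$ be the $\sigma$-field generated by $y_1,y_2$ and the past answers. Each query is determined by the earlier data, so it may be regarded as fixed when we condition on $\calF$. Let $O$ and $O'$ be orthogonal maps that fix $W_i$ and $X_i$ pointwise, respectively. The substitution $Q_i\mapsto OQ_iO'$ preserves the law of $Q_i$ given $y_i$, and it preserves all past answers. Hence it preserves the law of $(Q_1,Q_2)$ given $\calF$. This holds for each $i$ separately.

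\emph{Step 1: the effect of a query.} For an adjoint query, first adjoin $u$ to $\calL$ and $\calL^+$, leaving $V_i$ and $W_i$ unchanged for the moment. We claim that the answer to either kind of query enlarges $\calL$ by at most two vectors
\begin{equation}\label{eqn:xi}
\xi_i=\zeta_i+\sqrt{\alpha_i}\,f_i,\qquad\zeta_i\in\calL^+,\quad\|\zeta_i\|\le1,
\end{equation}
with the following laws given $\calF$. The $f_i$ are independent uniform unit vectors in $\calF$-measurable subspaces containing $(\calL^+)^\perp$. Each $\alpha_i$ is distributed as the sum of squares of $\dim F_i$ coordinates of a uniform unit vector in dimension at most $J$. Here $J=m$ for a forward query and $J=N$ for an adjoint query.

For a forward query, nothing is added if $v_i\in X_i$. Otherwise we may assume that $v_i$ is a unit vector orthogonal to $X_i$. By invariance under $O'$, given also the range of $Q_i$, the vector $\xi_i=Q_iv_i$ is uniform on the unit sphere of $Q_iX_i^\perp\supset F_i$. Let $\zeta_i$ be its component in $W_i$. The remaining component $\sqrt{\alpha_i}f_i$ is its projection onto $F_i$. By invariance under $O$, its direction $f_i$ is uniform in $W_i^\perp$.

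For an adjoint query, let $\omega_i\in\calL^+$ be the component of $u$ orthogonal to $W_i$. Since $u\in\calL$ and $(I-\Pi_i)W_i\subset V_i\subset\calL$, the vectors $\Pi_iu$ and $\Pi_i\omega_i-\omega_i$ agree modulo $\calL$. Nothing is added if $\omega_i=0$. Otherwise normalize $\omega_i$. By invariance under $O$, the space $F_i$ is a uniform subspace of $W_i^\perp$, and
\[
\Pi_i\omega_i=\alpha_i\omega_i+\sqrt{\alpha_i(1-\alpha_i)}\,f_i .
\]
Here $\alpha_i=\|\Pi_i\omega_i\|^2$ has the stated law and lies in $(0,1)$ almost surely, and $f_i$ is uniform in $(W_i+\R\omega_i)^\perp$. Dividing $\Pi_i\omega_i-\omega_i$ by $\sqrt{1-\alpha_i}$ gives \eqref{eqn:xi} with $\zeta_i=-\sqrt{1-\alpha_i}\,\omega_i$.

In both cases, independence of $f_1$ and $f_2$ follows from the separate invariance in $i$. This proves the claim. If $\xi_i$ is absent, we omit it below and set $\alpha_i=1$. Put $\alpha=\min\{\alpha_1,\alpha_2\}$.

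\emph{Step 2: the directions.} We use concentration on the sphere \cite[Ch.~5]{Vershynin} in the following form, valid for large $C_0$. A uniform unit vector in dimension at least $N/2$ has a projection of length at most $1/4$ onto any fixed subspace of dimension at most $9k$, except with probability $e^{-c_1N}$. Here $c_1>0$ is absolute. Consequently the following hold, except with probability $O(k)e^{-c_1N}$, which is at most $e^{-130k^2}$ for large $C_0$.
\begin{itemize}
\item[(a)] $|\langle y_1,y_2\rangle|\le1/4$. Thus initially $\Delta=\|y_1-y_2\|/2\ge1/2$.
\item[(b)] Adjoining a query vector $u$ to $\calL$ multiplies $\Delta$ by at least $1/2$.
\item[(c)] At each query, $|\langle f_1,f_2\rangle|\le1/4$, and the projections of $f_1,f_2$ onto $\calL^+$ have length at most $1/4$.
\end{itemize}
For (b), condition only on $y$ and the past answers, which determine $u$. These data are unchanged if a common rotation fixing $\calL$ pointwise is applied to $Q_1$ and $Q_2$. So the component of $y_1$ in $\calL^\perp$ has a uniform direction, and concentration applies.

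For $t\in\R^2$, (c) shows that the projection of $t_1f_1+t_2f_2$ onto $(\calL^+)^\perp$ has squared length at least $(\frac34-\frac18)\|t\|^2\ge\frac14\|t\|^2$. Also $\|\xi_i\|=1$ in both constructions. Hence
\[
\mathrm{dist}(y_1-t_1\xi_1-t_2\xi_2,\calL)\ge\max\big\{\Delta-\sqrt2\|t\|,\ \tfrac12\sqrt\alpha\|t\|\big\}\ge\tfrac14\sqrt\alpha\,\Delta ,
\]
where we distinguish $\|t\|\le\Delta/2$ from $\|t\|>\Delta/2$. So an answer multiplies $\Delta$ by at least $\sqrt\alpha/4$.

\emph{Step 3: the lengths.} The sum of squares of $m'\ge5k$ coordinates of a uniform unit vector in dimension $J'\le J$ has a beta law, or equals $1$ if $m'=J'$. Its moment of order $-k$ is
\[
\prod_{j=1}^k\frac{J'-2j}{m'-2j}\le\Big(\frac{J}{3k}\Big)^k .
\]
Thus $\mathbb E[\alpha^{-k}\mid\calF]\le2(J/3k)^k\le(J/k)^k$. The value of $J$ is known before the query, and $\alpha$ is measurable with respect to the $\sigma$-field after it. So the product of $(k/(J\alpha))^k$ over all queries has expectation at most $1$. By Markov's inequality, except with probability $e^{-130k^2}$,
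\[
\prod_{\rm queries}\alpha\ge e^{-130k}\,8^{-k-1}(k/N)^k .
\]
Together with Step 2, this shows that the final value of $\Delta$ is at least
\[
2^{-k-1}4^{-2k-1}e^{-65k}8^{-(k+1)/2}(k/N)^{k/2},
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C>0$ such that, under Assumption \ref{ass:mc},
\[
\Big(\frac{c\mu s}{\sqrt k}\Big)^k\le\mathcal E_k(s,\mu)\le\Big(\frac{C\mu s}{\sqrt k}\Big)^k\qquad\text{for }1\le k\le s/16 .
\]
The upper bound holds for every $k\ge1$, and $\mathcal E_k(s,\mu)=0$ for $k\ge s$.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:main} with $\lambda^*=0$ and return $z^j$, where $j=\min\{k-1,K\}$. This is a $k$-step algorithm, and it is exact if $j=K$. Otherwise, as $\|\Psi^ty\|_{\ell^\infty}\le3/2$, Theorem \ref{thm:upper} bounds the error by $27a(80a/\sqrt{k-1})^{k-1}\le(Ca/\sqrt k)^k$. Moreover $R_K=0$ gives $x^K=x^\dag$, and this iterate is available after at most $s$ products of each kind.

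For the lower bound, set
\[
m=8k,\qquad q=\lfloor s/(2m)\rfloor\ge s/(32k),\qquad N=\lceil C_0k^2/a^2\rceil ,
\]
and take $Q_i,x_i$ as in Lemma \ref{lem:haar}. Let $H=I_m\otimes q^{-1/2}\mathbf 1_q\in\R^{mq\times m}$, and complete it to an orthogonal matrix $[H,H_\perp]$. Define
\[
\Psi=\begin{pmatrix}Q_1H^t&Q_2H^t\\H_\perp^t&0\\0&H_\perp^t\end{pmatrix},\qquad
x^\dag=\sqrt q\begin{pmatrix}Hx_1\\Hx_2\end{pmatrix}.
\]
Then $x^\dag$ has at most $2mq\le s$ nonzero entries, and $\|x^\dag\|_{\ell^\infty}\le1$. The diagonal blocks of $\Psi^t\Psi$ are identities, and the upper off-diagonal block is $HZH^t$ with $Z=Q_1^tQ_2$. Hence the columns have unit length. On the event
\[
\Omega=\{|Z_{ij}|\le N^{-1/2}\text{ for all }i,j\},
\]
the coherence is at most $1/(q\sqrt N)\le\mu$. To have $p\ge s$, or even $p\gg n$, we take the direct sum with a fixed wide matrix that has unit columns and coherence at most $\mu$, and extend $x^\dag$ by zero.

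Next we estimate $\mathbb P(\Omega)$. The matrix $Z$ is distributed as an $m\times m$ corner of a Haar orthogonal matrix of size $N$. Its density is proportional to $\det(I-Z^tZ)^{N'/2}$ on $\{\|Z\|<1\}$, where $N'=N-2m-1\ge N/2$ \cite[Ch.~7]{Eaton}. This function is at most $e^{-N'\|Z\|_F^2/2}$, so its integral is at most $(4\pi/N)^{m^2/2}$. On the cube defining $\Omega$, we have $\|Z\|_F^2\le m^2/N\le1/2$, and the function is at least $e^{-N\|Z\|_F^2}\ge e^{-m^2}$. Therefore
\[
\mathbb P(\Omega)\ge\Big(\frac{2}{\sqrt N}\Big)^{m^2}e^{-m^2}\Big(\frac{N}{4\pi}\Big)^{m^2/2}=(e\sqrt\pi)^{-m^2}\ge e^{-128k^2}.
\]

Now fix a $k$-step algorithm and its random seed. Its data and its products with $\Psi$ and $\Psi^t$ can be simulated in the model of Lemma \ref{lem:haar}. Let $\hat x_1\in\R^m$ consist of the averages of its output $\hat x$ over the first $m$ groups of $q$ coordinates. Then $\|\hat x_1-x_1\|\le\sqrt m\|\hat x-x^\dag\|_{\ell^\infty}$. Conditionally on $\Omega$, the conclusion of the lemma fails with probability at most $2e^{-2k^2}<1/2$. Since $N\le2C_0k^2/a^2$, we get
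\[
\mathbb E\big[\|\hat x-x^\dag\|_{\ell^\infty}\mid\Omega\big]\ge\frac{1}{2\sqrt{8k}}\big(c_0\sqrt{k/N}\big)^k\ge\Big(\frac{ca}{\sqrt k}\Big)^k .
\]
Every instance in $\Omega$ is admissible, so averaging over the seed completes the proof.
\end{proof}

\begin{remark}
Fix $\mu s\in(0,1/2)$ and $C_1>0$. Suppose that a $k$-step algorithm achieves an expected $\ell^\infty$ error of at most $C_1\epsilon$ whenever $\|x^\dag\|_{\ell^\infty}\le1$ and $\|\eta\|\le\epsilon$. It must do so for $\eta=0$. Theorem \ref{thm:minimax} then gives
\[
k\ge\min\Big\{\frac{s}{16},\ (2-o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big\}\qquad(\epsilon\to0).
\]
So the constant $2$ in Theorem \ref{thm:upper}(iii) cannot be lowered in any bound that is uniform in $s$. The hard instances all have the same support. Hence telling the algorithm the support can improve only the constant $C$ in the rate. The lower bound counts matrix-vector products, and does not apply to methods that read the entries of $\Psi$.
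\end{remark}

\section{Conclusion}

We have determined how fast a sparse signal can be recovered from matrix-vector products under the condition $(2s-1)\mu<1$. The best worst-case error after $k\le s/16$ steps is $(\Theta(\mu s)/\sqrt k)^k$. It is attained by hard thresholding along a path computed from the residuals, with conjugate gradient updates. The method keeps the support inclusion and the $O(\epsilon)$ error of geometric continuation. Its iteration bound is smaller by a factor of order $\ln\ln\frac1\epsilon$ and does not deteriorate at the coherence threshold. The best constant in the base of the rate remains open.

\end{document}
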